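Claude

*Autonomous unpublished manuscript*

*Article*

# Hilbert Bases in High Dimension: The Generalized BCC Lattice and Bounded Integer Matrices

**Abstract:** The Hilbert basis of the non-negative kernel of a step matrix consists of the closed grid paths that cannot be split into two closed paths, even after their steps are reordered. Kovács et al. listed 260 such paths in the four-dimensional body-centered cubic (BCC) grid. We determine how this basis grows as the dimension $m$ tends to infinity. The largest number of different steps in one element, and also the logarithm of the number of elements, is $2^{m-(2+o(1))m/\log_2 m}$. If the steps are instead all integer vectors with entries in $[-\Delta,\Delta]$, and $q=2\Delta+1$, then both quantities are $q^{m-(1+o(1))\kappa}$, where $\kappa=2m\log q/(4\log q+\log m)$. This holds as $m\to\infty$, uniformly in $\Delta$. In the same asymptotic sense, we obtain sharp bounds for Graver bases of matrices whose columns are distinct up to sign, for the number of different columns on which an integer optimum must differ from an optimal vertex of the linear relaxation, and for the number of edges of an indecomposable regular hypergraph. The upper bounds come from a new packing inequality for minimal zero-sum sequences.

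**Keywords:** integer programming; digital geometry; BCC grid; Hilbert basis; Graver basis; zero-sum sequences; proximity; regular hypergraphs

## 1. Introduction

A chamfer distance measures a path on a grid by adding the weights of its steps [1,2]. The weight and the end point of a path depend only on how often each step is used. A shortest path is therefore an optimum of an integer program whose matrix $A$ has the steps as its columns. Kovács, Nagy, Stomfai, Turgay and Vizvári [3] solved this program for the $m$-dimensional BCC grid, with one weight for each of its two kinds of steps. They observed that the alternative routes, and the changes of the optimal basis, are described by the Hilbert basis of the cone $\{x\ge 0: Ax=0\}$. For $m=4$ they listed 260 elements in ten types. This raises two questions in higher dimension. How many elements are there, and how many different steps can one element use?

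The questions are not special to grids. The elements of this Hilbert basis are the minimal zero-sum sequences of steps. With signs allowed they form the Graver basis, the universal test set of integer programming [4]. They also control the distance between integer and fractional optima [5].

Much is known about the *length* of these sequences. Alon and Berman [6] bounded it by the Steinitz lemma in the setting of regular hypergraphs. Alon and Vũ [7], extending a construction of Håstad [8], showed that the largest degree of an indecomposable regular hypergraph on $m$ vertices is $m^{(1/2+o(1))m}$ when edges may be repeated. For boxes, the largest length is called the Davenport constant [9,10]. Kuhlmann, Oertel and Wengiel [11] study it in high dimension, and they also find the threshold at which a random zero-sum sequence of sign vectors stops being minimal.

The number of *different* terms behaves differently. In a finite abelian group it is at most a constant times the square root of the order [12]. For one equation with coefficients at most $\Delta$ it is at most $\sqrt\Delta$, up to logarithmic factors. This fact and its version with multiplicities underlie recent knapsack algorithms [13,14]. For a fixed number of equations, the subset sums of reserved columns are used algorithmically in [15]. We know of no earlier determination of the number of different terms, or of the size of the basis, when the dimension grows.

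In this paper both quantities are determined asymptotically as $m\to\infty$. For the BCC grid, the largest number of different steps in one element and the logarithm of the number of elements are both

$$2^{\,m-\frac{2m}{\log_2 m}+O\left(\frac{m\log\log m}{\log^2 m}\right)} .$$

Thus the basis is doubly exponential, although each element uses only a vanishing fraction of the $2^m+2m$ steps. For comparison, with any positive weights some shortest path uses only $O(m\log m)$ different steps [16].

The same answer holds for boxes of any size, in the following form. Suppose that each coordinate has $q$ possible values. Spend $k$ coordinates on a minimal zero-sum sequence of length about $(q\sqrt m)^k$, and use the other $m-k$ coordinates to make its terms different. The two resources are balanced when

$$q^{m-k}=(q\sqrt m)^k. \tag{1}$$

We prove that, as $m\to\infty$ and uniformly in $q$, no sequence does better than this, up to a factor $1+o(1)$ in $k$.

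The construction adapts the method of [7,8], with the binary indexing of Lindström [17]. The main new step is the upper bound. It combines Banaszczyk's theorem on partial sums [18] with a reserve of terms whose subset sums can be controlled. Such reserves are familiar from the theory of subset sums [19], and iterated sums of a dense subset of the cube appear in a different packing argument in [20]. Here the reserve has to be placed without enlarging the relevant partial sums by even a small power of $m$, since that would change (1).

Section 2 fixes the notation, and Section 3 collects the tools. The packing inequality is proved in Section 4 and gives the upper bound in Section 5. Section 6 contains the construction, and Section 7 the main theorem. Applications follow in Section 8, and Section 9 concludes the paper.

## 2. The Step Sets and Their Hilbert Bases

Let $\Sigma\subset\mathbb Z^m$ be a finite set of steps. A *sequence* over $\Sigma$ is a finite unordered list of its elements, with repetitions allowed. For a set $Y$ of terms, $\sigma(Y)$ denotes their sum. A non-empty sequence is *minimal zero-sum* if its sum is zero and no non-empty proper set of its terms has sum zero.

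If $A$ has the elements of $\Sigma$ as columns, then the Hilbert basis of $\{x\ge0:Ax=0\}$ consists exactly of the multiplicity vectors of these sequences. We denote it by $\mathcal H(\Sigma)$. For an integer $t\ge1$, let $s_t(\Sigma)$ be the largest number of different steps that occur at least $t$ times each in one minimal zero-sum sequence. In particular, $s_1(\Sigma)$ is the largest support in $\mathcal H(\Sigma)$.

Two families of step sets are considered.

- **The BCC steps:** $\Sigma=\{-1,1\}^m\cup\{\pm2e_1,\dots,\pm2e_m\}$. Here we put $Q=\{-1,1\}$, $\Delta=1$ and $q=2$.
- **The box steps:** $\Sigma=Q^m$, where $Q=\{-\Delta,\dots,\Delta\}$ and $\Delta\ge1$ is an integer. Here $q=2\Delta+1$.

In both cases $q=|Q|$ and $Q^m\subseteq\Sigma$. A *cube of side $M$* is an integer translate of $\{0,\dots,M-1\}^m$. Logarithms have base 2. We put

$$\kappa(t)=\frac{\log(tq^m)}{\log(q^2\sqrt m)},\qquad L=\lceil 2m\log(3mq)\rceil,\qquad \eta=\frac{\log\log m}{\log m}. \tag{2}$$

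Note that $\kappa(1)$ is the solution $k$ of (1).

All asymptotic notation refers to $m\to\infty$ and is uniform in $q$ and $t$. The letter $C$ denotes an absolute constant, which may change from line to line. Since

$$\kappa(t)\ge\kappa(1)\ge \frac{m}{2+\frac12\log m}, \tag{3}$$

a factor $(mq)^{O(1)}$ is $q^{O(\eta\kappa(t))}$. Such factors, which include $L$, will be absorbed in the error terms.

## 3. Tools from Discrete Geometry

### 3.1. Rearrangement of Vectors

The Steinitz lemma, in the form of [21], states the following. For any norm on $\mathbb R^m$, vectors of norm at most 1 with sum zero can be ordered so that every partial sum has norm at most $m$.

**Lemma 1.** *A minimal zero-sum sequence of integer vectors in $[-q,q]^m$ has at most $2^L$ terms.*

**Proof.** Order the terms by the Steinitz lemma for the maximum norm. By minimality the non-empty partial sums are different. Hence there are at most $(2mq+1)^m\le 2^L$ of them. □

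Banaszczyk [18] proved that there is an absolute constant $C_0\ge1$ with the following property. If $u_1,\dots,u_n$ lie in the Euclidean unit ball of $\mathbb R^m$, then there are signs $\epsilon_i$ such that

$$\Big\|\sum_{i\le j}\epsilon_iu_i\Big\|_2\le\Gamma:=C_0\big(\sqrt m+\sqrt{\log n}\big)\qquad(1\le j\le n).$$

The next lemma is the known consequence obtained by Chobanyan's argument [22].

**Lemma 2.** *Let $E\subset\mathbb R^m$ be an ellipsoid centered at the origin. Any $n$ vectors of $E$ with sum zero can be ordered so that all partial sums lie in $\Gamma E$.*

**Proof.** After a linear map, $E$ is the unit ball. Choose an order that minimizes the largest norm $\mu$ of a partial sum, and take Banaszczyk's signs for this order. List the vectors with sign $+$ in their order, followed by those with sign $-$ in reverse order. Every new partial sum has the form $\pm\frac12\sum_{i\le j}(u_i\pm\epsilon_iu_i)$. Thus $\mu\le(\mu+\Gamma)/2$, that is, $\mu\le\Gamma$. □

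### 3.2. Rounding

**Lemma 3.** *Let $u_1,\dots,u_n\in\mathbb R^m$ have Euclidean norm at most $a$, and let $\theta_1,\dots,\theta_n$ be real. There are integers $n_i\in\{\lfloor\theta_i\rfloor,\lceil\theta_i\rceil\}$ with $\|\sum_i(n_i-\theta_i)u_i\|_2\le a\sqrt m/2$.*

**Proof.** Consider the polytope of vectors $\theta'$ with $\lfloor\theta_i\rfloor\le\theta_i'\le\lceil\theta_i\rceil$ and $\sum\theta_i'u_i=\sum\theta_iu_i$. A vertex has at most $m$ fractional coordinates. Round these independently at random, preserving their means. The expected squared error is at most $ma^2/4$. □

### 3.3. Dissociated Sets

A set of vectors is *dissociated* if its subsets have pairwise different sums.

**Lemma 4.** *Let $X$ be a set of integer vectors in $[-q,q]^m$, and let $D$ be an inclusion-maximal dissociated subset of $X$. Then $|D|\le L$, and every element of $X$ equals $\sigma(D^+)-\sigma(D^-)$ for some disjoint $D^+,D^-\subseteq D$.*

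**Proof.** Assume that $D$ is not empty and put $y=|D|/m$. Counting subset sums gives $2^{|D|}\le(3|D|q)^m$, so $2^y\le3mqy$. If $y\ge4$, then $y\le2^{y/2}$, and hence $y\le2\log(3mq)$. This bound is also true if $y<4$.

If $v\in X\setminus D$, then $D\cup\{v\}$ satisfies a non-trivial relation with coefficients in $\{-1,0,1\}$, and this relation must involve $v$. For $v\in D$ the second statement is trivial. □

## 4. The Packing Inequality

The proof of Lemma 1 packs single points, namely the partial sums, into a box. The next theorem packs translates of a large set instead. Put

$$\rho=(2C_0+1)\,q\sqrt L .$$

**Theorem 1.** *Consider a minimal zero-sum sequence of integer vectors in $[-q,q]^m$. Let $S$ be a non-empty set of vectors, each of which occurs in it at least $t$ times. There is a set $T\subseteq S$ with $|T|\ge|S|/2$ that has the following property.*

*Let $h$ and $M$ be positive integers. Suppose that $W$ lies in a cube of side $M$, and that each element of $W$ is a sum of at most $h$ elements of $T$, with repetitions allowed. Then*

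$$t\,|S|\,|W|\le CL^7h\,M^m\exp\!\big(3m\sqrt{\rho/M}\big). \tag{4}$$

**Proof.** Put $U=\lfloor t|S|/(2L^4)\rfloor$. If $U=0$, then (4) holds with $T=S$, because $|W|\le M^m$. Assume that $U\ge1$. Then the sequence has more than one term, so none of its terms is zero.

**Step 1, the choice of $T$.** Form a pool containing $t$ copies of each element of $S$. In one round, choose a maximal dissociated subset of the vectors still present in the pool, and remove one copy of each of its elements. Call the removed terms a *group*.

Perform $L^2$ stages of $UL$ rounds each. By Lemma 4, at most $UL^4\le t|S|/2$ terms are removed. Let $S_a$ be the set of vectors present after stage $a$. Then

$$S=S_0\supseteq S_1\supseteq\dots\supseteq S_{L^2},\qquad |S_{L^2}|\ge|S|/2 .$$

For a set $X$ of rank $r\geq 1$, let $\delta(X)$ be the largest $r$-dimensional volume of a parallelepiped spanned by $r$ of its elements. Gram determinants of independent integer vectors are positive integers, so $1\le\delta(S_a)\le(q\sqrt m)^m$. The pair $(\operatorname{rank}S_a,\lfloor\log\delta(S_a)\rfloor)$ therefore takes at most $mL\le L^2$ values. Two of the $L^2+1$ sets, say $S_a$ and $S_b$ with $a<b$, give the same pair.

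Put $T=S_{a+1}$. It has the same rank $r$ as $S_a$, and $\delta(T)\ge\delta(S_b)\ge\delta(S_a)/2$. Choose $d_1,\dots,d_r\in T$ that attain $\delta(T)$. Replacing $d_j$ by a vector $\sum_i\alpha_id_i$ multiplies the volume by $|\alpha_j|$. Hence

$$\text{every }v\in S_a\text{ has the form }\sum_{j\le r}\alpha_jd_j\text{ with }|\alpha_j|\le2. \tag{5}$$

Extend $d_1,\dots,d_r$ to a maximal dissociated subset $d_1,\dots,d_N$ of $T$. Then $N\le L$, and every $w\in W$ has the form

$$w=\sum_{j\le N}\omega_jd_j,\qquad \omega_j\in\mathbb Z,\quad|\omega_j|\le h. \tag{6}$$

**Step 2, the reserve.** The $UL$ groups removed in stage $a+1$ are disjoint sets of terms, and their vectors belong to $S_a$. Each $d_j$ was present when each of these groups was chosen. By Lemma 4, for any $j$, every such group contains disjoint sets $D^+,D^-$ with

$$\sigma(D^+)-\sigma(D^-)=d_j .$$

Call such a pair a *switch* for $d_j$. Using each group at most once, form $U$ disjoint *kits*, each consisting of one switch for every $j\le N$. A kit is non-empty and has at most $L^2$ terms. By (5), its sum is $\sum_{j\le r}\alpha_jd_j$ with

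$$\|\alpha\|_2\le 2L^2\sqrt m\le R:=2L^{5/2}.$$

The terms of the sequence that are not in a kit are called *free*.

**Step 3, the order.** The set

$$E=\Big\{q\sqrt m\,y+R\sum_{j\le r}\alpha_jd_j:\ y\in\mathbb R^m,\ \alpha\in\mathbb R^r,\ \|y\|_2^2+\|\alpha\|_2^2\le1\Big\}$$

is the image of a Euclidean ball under a surjective linear map, so it is an ellipsoid. It contains every free term and the sum of every kit.

Treat each kit as a single vector. By Lemmas 1 and 2, the kits and the free terms can be ordered so that all partial sums lie in $\gamma E$, where $\gamma=2C_0\sqrt L$. Put

$$g=2\lceil\gamma R\rceil+2h\le CL^3h .$$

For $1\le i\le U/g$, let $P_i$ be the set of all terms up to and including kit number $ig$. Let $P_0=\emptyset$.

**Step 4, a translate of $W$ in each window.** Fix $i$. The window $P_i\setminus P_{i-1}$ consists of some free terms and of $g$ switches for each $d_j$.

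Choose $\epsilon_v\in\{0,1\}$ for each free term $v$ of the window, and choose $z_j\in\{0,\dots,g\}$ for each $j$. Add to $P_{i-1}$ the free terms with $\epsilon_v=1$. For each $j$, add also the part $D^+$ of $z_j$ switches for $d_j$ and the part $D^-$ of the other $g-z_j$ switches. The resulting set $Y$ satisfies $P_{i-1}\subseteq Y\subseteq P_i$, and its sum is

$$\Phi(\epsilon,z)=\sigma(P_{i-1})+\sum\sigma(D^-)+\sum_v\epsilon_vv+\sum_{j\le N}z_jd_j .$$

Here the first summation runs over all switches of the window. We regard $\Phi$ as an affine function of real variables.

At $\epsilon_v=1/2$ and $z_j=g/2$, its value is $\frac12(\sigma(P_{i-1})+\sigma(P_i))$, which belongs to $\gamma E$. Write this value as

$$y+\sum_{j\le r}\alpha_jd_j,\qquad\|y\|_2\le\gamma q\sqrt m,\quad|\alpha_j|\le\gamma R,$$

and put $\alpha_j=0$ for $j>r$. At $\epsilon_v=1/2$ and $z_j=g/2-\alpha_j$, the value of $\Phi$ is $y$. These numbers $z_j$ lie in $[h,g-h]$.

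Round all variables by Lemma 3. We obtain $\epsilon_v\in\{0,1\}$ and integers $z_j\in[h,g-h]$ for which $c_i=\Phi(\epsilon,z)$ satisfies $\|c_i-y\|_2\le qm/2$. Consequently,

$$\|c_i\|_1\le\sqrt m\,\big(\gamma q\sqrt m+qm/2\big)\le m\rho. \tag{7}$$

The numbers $z_j$ can still be changed by at most $h$ each. By (6), every point of $c_i+W$ is therefore the sum of a set $Y$ with $P_{i-1}\subseteq Y\subseteq P_i$.

**Step 5, counting.** The sets $c_i+W$ with even $i$ are pairwise disjoint. Indeed, let $i<i'$ be even, and let $Y,Y'$ be sets of the above kind for these two indices. Then

$$\emptyset\ne P_1\subseteq Y\subseteq P_i\subsetneq P_{i'-1}\subseteq Y'.$$

Thus $Y'\setminus Y$ is a non-empty proper set of terms, and minimality gives $\sigma(Y)\ne\sigma(Y')$.

Let $V$ be the number of integer points within $\ell_1$-distance $m\rho$ of the cube containing $W$. By (7), $\lfloor U/(2g)\rfloor|W|\le V$. Also $|W|\le V$. Since

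$$t|S|<2L^4(U+1)\le4L^4g\,\big(\lfloor U/(2g)\rfloor+1\big),$$

it follows that $t|S||W|\le8L^4gV$.

Finally, let $\theta>0$. Give an integer point at $\ell_1$-distance $d$ from the cube the weight $e^{\theta(m\rho-d)}$, and sum the weights coordinate by coordinate. This gives

$$V\le e^{\theta m\rho}\Big(M+2\sum_{j\ge1}e^{-\theta j}\Big)^m\le M^m\exp\Big(\theta m\rho+\frac{2m}{\theta M}\Big).$$

The choice $\theta=(\rho M)^{-1/2}$ proves (4). □

## 5. The Upper Bound

Inequality (4) is useful when $M$ is at least $\rho$, which is roughly $q\sqrt m$. The set $T$ will lie in a cube of side only $q$. We therefore build $W$ by repeating $T$, or a part of it, at several scales.

**Theorem 2.** *Let $q\ge2$ and $t\ge1$ be integers. Consider a minimal zero-sum sequence of integer vectors in $[-q,q]^m$. Let $S$ be a subset of a cube of side $q$ whose elements occur at least $t$ times each. Then, as $m\to\infty$,*

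$$|S|\le q^{\,m-(1-o(1))\kappa(t)} .$$

*If $q$ is bounded, then the term $o(1)$ can be taken to be $O(\eta)$.*

**Proof.** Assume that $S$ is not empty. Take $T$ from Theorem 1, and write $|T|=q^{m-k}$ with $0\le k\le m$ real. Since $|S|\le2|T|$, it suffices by (3) to prove that $k\ge(1-o(1))\kappa(t)$, with the stated error term.

**Case 1, $\log q\le(\log m)^{3/4}$.** Let $M=q^j$ be the least power of $q$ with $M\ge\rho\log^2m$. Then

$$\log M=\tfrac12\log m+O(\log q+\log\log m).$$

Put

$$W=\{v_0+qv_1+\dots+q^{j-1}v_{j-1}:v_0,\dots,v_{j-1}\in T\}.$$

This set lies in a cube of side $M$. Expansions in base $q$ are unique, so $|W|=|T|^j=M^{m-k}$. Theorem 1 with $h=M$ gives

$$tq^{m-k}\le CL^7M^{k+1}e^{3m/\log m}.$$

Taking logarithms, we obtain $\log(tq^m)-O(m/\log m)\le k\log(qM)$. As $\log(tq^m)\ge m$, this implies

$$k\ge\Big(1-O\Big(\frac{\log q+\log\log m}{\log m}\Big)\Big)\kappa(t).$$

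Both statements follow in this case.

**Case 2, $\log q>(\log m)^{3/4}$.** Now $q\to\infty$, and powers of $q$ may be too far apart for the previous argument. We use a smaller base. Put

$$\lambda=\lceil\sqrt{\log q}\,\rceil,\qquad\beta=2^\lambda,\qquad J=\lceil(\log q)/\lambda\rceil .$$

Then $q\le\beta^J\le\beta q$ and $\lambda/J\le4$.

Place $T$ in a cube of side $\beta^J$, and subdivide this cube successively into cells of side $\beta^{J-1},\dots,\beta,1$. The number of cells that meet $T$ increases from 1 to $|T|$ in $J$ subdivisions. Hence, for some $i<J$, a cell of side $\beta^{i+1}$ contains at least $|T|^{1/J}$ cells of side $\beta^i$ that meet $T$.

Classify these smaller cells by the parities of their $m$ position indices. Keep the largest class, and choose one point of $T$ from each of its cells. We obtain a set $F\subseteq T$ with

$$|F|\ge2^{-m}|T|^{1/J},\qquad\beta^i<\|v-v'\|_\infty<\beta^{i+1}\quad(v,v'\in F,\ v\ne v').$$

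Define

$$M_l=\beta^J(\beta+1)^l,\qquad W_0=T,\qquad W_{l+1}=W_l+\{(M_l/\beta^i)\,v:v\in F\}.$$

Suppose that $W_l$ has $\ell_\infty$-diameter less than $M_l$. Then the $|F|$ translates forming $W_{l+1}$ are disjoint, and their union has diameter less than $M_l+\beta M_l=M_{l+1}$. By induction, $W_l$ lies in a cube of side $M_l$, it has $|T||F|^l$ elements, and each of them is a sum of at most $M_l$ elements of $T$.

Let $p$ be the least index with $M_p\ge\rho$, and put $M=M_p$. We have

$$\log(\rho/q)=\tfrac12\log m+O(\log\log(mq)),\qquad\log m<(\log q)^{4/3}.$$

Since $M_0\ge q$ and $M\le2\beta\rho$, it follows that

$$p\le1+\frac{\log(\rho/q)}{\lambda}=o(\log q),\qquad\log M\le\log(q\sqrt m)+o(\log q). \tag{8}$$

Furthermore, $\log q\ge(J-1)\lambda$ and $\log M\le(J+p)\lambda+p$. Together with $\lambda/J\le4$, these give

$$(1+p/J)\log q\ge\log M-\lambda-5p .$$

Consequently,

$$\log|W_p|\ge(1+p/J)(m-k)\log q-pm\ge(m-k)\log M-m(\lambda+6p).$$

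The last term is $o(m\log q)$. Apply Theorem 1 with $W=W_p$ and $h=M$. The logarithm of $CL^7Me^{3m}$ is also $o(m\log q)$. Using (8) and $k\le m$, we obtain

$$\log(tq^{m-k})\le k\log(q\sqrt m)+o(m\log q).$$

Hence $(1-o(1))\log(tq^m)\le k\log(q^2\sqrt m)$, as required. □

## 6. The Construction of Large Elements

We first need minimal zero-sum sequences in low dimension whose length can be prescribed approximately. The following lemma is a variant of the constructions in [7,8].

**Lemma 5.** *There is an absolute constant $C_1$ with the following property. Let $k\ge16$ be even, and let $X\ge2k$ satisfy*

$$\log X\le k\log(q\sqrt k)-C_1(k+\log^2k\cdot\log q). \tag{9}$$

*Then $Q^k$ has a minimal zero-sum sequence with at most $k+1$ different terms and with length between $X/(k^2q)$ and $X$.*

**Proof.** Put $n=k/2$. Identify each integer in $I=\{0,\dots,n-1\}$ with the set of positions of its binary digits 1. The family $I$ is closed under taking subsets. We write $|a|$ for the size of the set $a$.

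Introduce $k$ unknowns $x_{c,e}$, where $c\in I$ and $e\in\{0,1\}$. For $a\in I$, define the linear forms

$$z_{a,e}=\sum_{c\supseteq a}x_{c,e},\qquad y_{a,e}=\sum_{|a\cap c|\text{ odd}}x_{c,e}.$$

Möbius inversion and the binomial theorem give

$$x_{c,e}=\sum_{b\supseteq c}(-1)^{|b\setminus c|}z_{b,e},\qquad y_{a,e}=\sum_{\emptyset\ne b\subseteq a}(-2)^{|b|-1}z_{b,e}. \tag{10}$$

In particular, $x$ is integral if and only if $z$ is.

List the pairs $(a,e)$ with $|a|\ge3$ in lexicographic order as $i_1,\dots,i_p$, and write $a_j$ for the first component of $i_j$. The second components alternate. For $1\le l\le p$, consider the system

$$z_{i_{j+1}}+\Delta y_{i_j}=0\quad(1\le j<l),\qquad z_i=0\quad(i\notin\{i_1,\dots,i_l\}). \tag{11}$$

It has $k-1$ equations. The forms $z_{i_{j+1}}$ and $y_{i_j}$ involve different unknowns. Thus all coefficients of (11), written in terms of $x$, lie in $\{0,1,\Delta\}$.

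By (10) and the equations $z_i=0$, the form $y_{i_j}$ is an integer combination of $z_{i_1},\dots,z_{i_j}$. Hence the integer solutions of (11) are the integer multiples of the solution $x^*$ with $z_{i_1}=1$. Let $\zeta_j=|z_{i_j}|$ at this solution. It does not depend on $l$ as long as $l\ge j$. We claim that

$$2^{|a_j|-2}\Delta\,\zeta_j\le\zeta_{j+1}\le n\Delta\,\zeta_j. \tag{12}$$

Assume this for all smaller indices. The numbers $\zeta_1,\dots,\zeta_j$ then at least double at each step, so $\zeta_1+\dots+\zeta_{j-1}\le\zeta_j$. By (10), $|y_{i_j}|$ differs from $2^{|a_j|-1}\zeta_j$ by at most $2^{|a_j|-2}\zeta_j$. Since $2^{|a_j|}\le n$, this proves (12). The definition of $z$ and the first formula of (10) also give

$$\zeta_l\le\|x^*\|_1\le2n\zeta_l .$$

Only $O(\log^2n)$ elements of $I$ have fewer than three digits 1. The digit of value $2^j$ is 1 in at least $n/2-2^j$ elements of $I$, so $\sum_{a\in I}|a|\ge\frac n2\log n-O(n)$. Multiplying the lower bounds in (12) gives

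$$\log\zeta_p\ge2n\log\Delta+n\log n-O(n+\log^2n\cdot\log\Delta).$$

As $\Delta\ge q/3$, condition (9) implies $X\le\zeta_p$ if $C_1$ is large enough.

Choose the largest $l$ with $2n\zeta_l\le X/2$. It exists because $\zeta_1=1$, and it is less than $p$. By (12),

$$X/(k^2\Delta)\le\|x^*\|_1\le X/2 .$$

For each unknown, take $|x_i^*|$ copies of its column in (11), multiplied by the sign of $x_i^*$. This is a zero-sum sequence in $\mathbb Z^{k-1}$. A zero-sum set of its terms gives an integer solution of (11) lying coordinatewise between $0$ and $x^*$. Such a solution is $0$ or $x^*$, so the sequence is minimal.

For the box steps, it remains only to append a zero coordinate.

For $Q=\{-1,1\}$, each term has the form $\epsilon u$ with $\epsilon=\pm1$ and $u\in\{0,1\}^{k-1}$. Replace it by $\epsilon(1,\mathbf 1-2u)\in Q^k$, where $\mathbf 1$ is the all-one vector. The new sum is a multiple of $\mathbf 1$. Cancel it by adding copies of one of the vectors $\pm\mathbf 1$. This at most doubles the length.

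The linear map $(w_1,w')\mapsto(w_1\mathbf 1-w')/2$ sends the replaced terms to the original ones and the added terms to zero. Hence a zero-sum set contains either none or all of the replaced terms. After passing to the complement if necessary, it consists of copies of one non-zero vector, so it is empty. Thus the new sequence is minimal. □

**Lemma 6.** *Take a minimal zero-sum sequence in $Q^k$, and append to each term a tail from $Q^{m-k}$. If the tails have sum zero, then the result is a minimal zero-sum sequence in $Q^m$.*

**Proof.** A zero-sum set of the new terms has sum zero in the first $k$ coordinates. □

**Theorem 3.** *Fix $0<\varepsilon<1$, and let $1\le t\le(q\sqrt m)^{(1-\varepsilon)m}$. As $m\to\infty$,*

$$s_t(Q^m)\ge q^{\,m-(1+O(\eta))\kappa(t)} .$$

*Moreover, for some $\ell\ge q^{\,m-(1+O(\eta))\kappa(1)}$, at least $2^{\lfloor\ell/2\rfloor}$ elements of $\mathcal H(Q^m)$ consist of $\ell$ different steps, each used once.*

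**Proof.** The condition on $t$ implies $\kappa(t)\le(1-\varepsilon/2)m$. Let $k$ be the least even integer with $k\ge(1+C_2\eta)\kappa(t)$, where $C_2$ is a large absolute constant. For large $m$ we have $m-k\ge\varepsilon m/3$, and (3) gives $\log k\ge\log m-O(\log\log m)$.

The right-hand side of (9) is therefore at least $(1-O(\eta))\,k\log(q\sqrt m)$, with an implied constant independent of $C_2$. If $C_2$ is large enough, this is at least

$$\kappa(t)\log(q^2\sqrt m)-k\log q=\log(tq^{m-k}).$$

Lemma 5 with $X=\frac12tq^{m-k}$ gives a minimal zero-sum sequence in $Q^k$ whose length $\ell$ satisfies

$$\frac{tq^{m-k}}{2k^2q}\le\ell\le\frac{tq^{m-k}}2. \tag{13}$$

If $q=2$, then $\ell$ is even, since the first coordinates are $\pm1$ and have sum zero. If $q$ is odd, then the zero tail is available. The set $Q^{m-k}$ contains $\lfloor q^{m-k}/2\rfloor$ pairs $\{w,-w\}$ of non-zero vectors.

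Some term occurs at least $\ell/(k+1)$ times. Put $u=\lfloor\ell/(2t(k+1))\rfloor$ and choose $u$ of these pairs. Append each of their $2u$ vectors to $t$ copies of this term. Give the remaining terms zero tails if $q$ is odd, and equally many tails $\mathbf 1$ and $-\mathbf 1$ if $q=2$. By Lemma 6, $s_t(Q^m)\ge2u$. The first statement follows from (13) and (3).

For the second statement take $t=1$. By (13), at least $\ell$ pairs are available. Choose any $\lfloor\ell/2\rfloor$ of them and use each of their vectors once as a tail. If $\ell$ is odd, give the last term the zero tail. There are at least $2^{\lfloor\ell/2\rfloor}$ choices. They give different minimal zero-sum sequences, each with $\ell$ different terms. □

## 7. The Size of the Hilbert Basis

**Theorem 4.** *Let $\Sigma$ be the set of BCC steps or a set of box steps, and fix $0<\varepsilon<1$. As $m\to\infty$, uniformly in $q$ and in $1\le t\le(q\sqrt m)^{(1-\varepsilon)m}$,*

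$$s_t(\Sigma)=q^{\,m-(1+o(1))\kappa(t)},\qquad\log|\mathcal H(\Sigma)|=q^{\,m-(1+o(1))\kappa(1)} .$$

*If $q$ is bounded, then both terms $o(1)$ are $O(\eta)$.*

**Proof.** The lower bounds follow from Theorem 3, since $Q^m\subseteq\Sigma$. For the box steps, the upper bound on $s_t$ is Theorem 2.

For the BCC steps, apply the injective linear map

$$v\mapsto\Big(v_1,\frac{v_2-v_1}2,\dots,\frac{v_m-v_1}2\Big).$$

It preserves minimal zero-sum sequences and sends all steps to integer vectors in $[-2,2]^m$. The diagonal steps are sent to $\{1\}\times\{-1,0\}^{m-1}$ and to $\{-1\}\times\{0,1\}^{m-1}$. Thus the image of $\Sigma$ is covered by $2m+2$ cubes of side 2, and Theorem 2 applies to each of them.

Finally, an element of $\mathcal H(\Sigma)$ is determined by at most $s_1(\Sigma)$ pairs consisting of a step and its multiplicity. There are at most $2^L$ steps, and the multiplicities are at most $2^L$ by Lemma 1. Hence $\log|\mathcal H(\Sigma)|\le3L\,s_1(\Sigma)$. □

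The substitution $q=2$, $t=1$ answers the two questions of the introduction.

**Corollary 1.** *For the $m$-dimensional BCC grid, as $m\to\infty$, both $\log s_1(\Sigma)$ and $\log\log|\mathcal H(\Sigma)|$ are equal to*

$$m-\frac{2m}{\log m}+O\Big(\frac{m\log\log m}{\log^2m}\Big). \tag{14}$$

Table 1 shows how the answer changes with the size of the entries.

**Table 1.** The common asymptotic value of $s_1(\Sigma)$ and $\log|\mathcal H(\Sigma)|$ as $m\to\infty$.

| Steps | Range of $q$ | Value |
|---|---|---|
| BCC | $q=2$ | $2^{\,m-(2+o(1))m/\log m}$ |
| Box | $q$ fixed | $q^{\,m-(2+o(1))m\log q/\log m}$ |
| Box | $q=m^{\alpha+o(1)}$, $\alpha>0$ fixed | $(q^m)^{(2\alpha+1)/(4\alpha+1)+o(1)}$ |
| Box | $\log q/\log m\to\infty$ | $(q^m)^{1/2+o(1)}$ |

**Remark 1.** There are only $2^mm!$ signed permutations of the coordinates. Thus (14) remains valid if the elements are counted up to these symmetries.

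**Remark 2.** The iterative model in Section 8 of [3] minimizes the number of different steps and excludes the supersets of the supports already found. Every support that it returns is therefore inclusion-minimal, and has at most $m+1$ elements by Carathéodory's theorem. In dimension $m$ it returns at most $2^{O(m^2)}$ elements, which is a doubly exponentially small fraction of the Hilbert basis.

## 8. Applications

In Sections 8.1 and 8.2, $q=2\Delta+1$, the set $\Sigma$ consists of the box steps, and $\kappa=\kappa(1)$.

### 8.1. Graver Bases

The Graver basis of $A$ consists of the non-zero integer vectors $x$ with $Ax=0$ for which no other such vector lies coordinatewise between $0$ and $x$.

**Corollary 2.** *Consider integer matrices with $m$ rows and entries in $[-\Delta,\Delta]$ whose columns are non-zero and distinct up to sign. As $m\to\infty$, the largest support of a Graver basis element and the logarithm of the largest size of a Graver basis are both $q^{\,m-(1+o(1))\kappa}$.*

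**Proof.** To a Graver basis element $x$, assign the sequence with $|x_j|$ copies of $\operatorname{sgn}(x_j)A_j$, where $A_j$ is column $j$. This is an injection into $\mathcal H(\Sigma)$ that preserves the size of the support. If $A$ has one column from each pair $\{v,-v\}$ of non-zero box steps, then its image contains every minimal zero-sum sequence of length at least three. Apply Theorems 3 and 4. □

### 8.2. Integer and Fractional Optima

**Corollary 3.** *Let $A$ be an integer matrix with $m$ rows and entries in $[-\Delta,\Delta]$, and let $b$ and $u$ be integer vectors. Suppose that*

$$\min\{f^Tx:\ Ax=b,\ 0\le x\le u,\ x\text{ integer}\}$$

*is feasible, and let $x^*$ be an optimal vertex of its linear programming relaxation. There is an integer optimum $z^*$ such that the columns $A_j$ with $z_j^*\ne x_j^*$ take at most $q^{\,m-(1-o(1))\kappa}$ different values, as $m\to\infty$. For every $\Delta$, there are instances in which $q^{\,m-(1+o(1))\kappa}$ different columns are necessary.*

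**Proof.** We use the exchange argument of [5]. Choose an integer optimum $z^*$ nearest to $x^*$ in the $\ell_1$-norm. Obtain $y$ by rounding each coordinate of $z^*-x^*$ towards zero.

The sequence with $|y_j|$ copies of $\operatorname{sgn}(y_j)A_j$ has no non-empty zero-sum set of terms. Otherwise there is an integer vector $w\ne0$ with $Aw=0$ that lies coordinatewise between $0$ and $z^*-x^*$. Then $x^*+w$ is feasible for the relaxation, so $f^Tw\ge0$. Thus $z^*-w$ is an integer optimum nearer to $x^*$, a contradiction.

The vertex $x^*$ has at most $m$ fractional coordinates, so $\|Ay\|_\infty\le m\Delta$. We can therefore make the sum of the sequence zero by adding $m$ box steps. Split the result into minimal zero-sum sequences. Each of them contains an added step, so there are at most $m$ of them. The number of different columns in question is at most $2m\,s_1(\Sigma)+m$, and Theorem 4 applies.

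For sharpness, use Theorem 3 in dimension $m-2$ to obtain a minimal zero-sum sequence $v_0,\dots,v_n$ with different terms. Minimize $x_1+\dots+x_n$ subject to

$$\sum_{i=0}^nx_iv_i=0,\qquad y_1-y_2=0,\qquad x_0+y_1+y_2=1,$$

with all variables in $[0,1]$. The unique optimum of the relaxation is $x=0$, $y_1=y_2=1/2$. An integer solution has $y_1=y_2=0$ and $x_0=1$. By minimality, it has $x_i=1$ for every $i$. □

### 8.3. Regular Hypergraphs

A hypergraph is a non-empty family of non-empty subsets of $\{1,\dots,m\}$. It is *regular* if all $m$ vertices have the same degree. A regular hypergraph is *indecomposable* if no non-empty proper subfamily is regular. When repeated edges are allowed, the largest degree of such a hypergraph is $m^{(1/2+o(1))m}$ [7]. The next result gives the counterpart without repeated edges.

**Corollary 4.** *Among indecomposable regular hypergraphs on $m$ vertices without repeated edges, the largest number of edges and the largest degree are both $2^{\,m-(2+o(1))m/\log m}$ as $m\to\infty$. The upper bound also holds for the number of different edges when repetitions are allowed.*

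**Proof.** If the degree is $d$, then the incidence vectors of the edges and $d$ copies of $-\mathbf 1$ form a minimal zero-sum sequence. Theorem 2 with $q=2$ gives the upper bounds.

Conversely, Theorem 3 gives a minimal zero-sum sequence of $\ell$ different vectors in $\{-1,1\}^{m-1}$, with $\ell$ of the required size. To a term $v$ assign the edge $\{i:v_i=1\}$, and add the vertex $m$ to it if $v_1=-1$. The edges are different, and each contains exactly one of the vertices $1$ and $m$.

A subfamily with $n$ edges is therefore regular if and only if all its degrees equal $n/2$. This happens if and only if the corresponding vectors have sum zero. Hence the hypergraph is indecomposable and regular, with $\ell$ edges and degree $\ell/2$. □

## 9. Conclusions

The short list of closed paths found in [3] for the four-dimensional BCC grid grows into a doubly exponential family. As $m\to\infty$, the largest support and the logarithm of the size of the Hilbert basis are both governed by Equation (1). This holds for the BCC steps and, uniformly, for boxes of every size. Theorem 4 also determines how many steps can occur with a prescribed multiplicity, in the range stated there.

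The results are asymptotic in the exponent and do not give exact values in small dimensions. For the BCC grid, the next term of (14) remains to be determined.
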